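# Sequential kernel emulation of randomized trials, with minimax tests of the g-null hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to convert an observational study of time-varying continuous treatments into a randomized trial of proportional size. We assume a fixed horizon, a bounded outcome, uniform positivity, and correct specification of the outcome regression and the treatment-confounder feedback in reproducing kernel Hilbert spaces. The treatment mechanism is otherwise arbitrary and unknown. From $n$ trajectories, a randomized combination of kernel ridge regressions outputs the dose response curve plus Gaussian white noise of variance $1/m$, up to a vanishing error in total variation. Bounded kernels allow any $m=o(n/\log n)$. Product Matérn kernels allow $m=cn$ when histories have densities bounded below. In that case we also generate $cn$ subjects of the trial itself, for binary outcomes with response bounded away from zero and one, and for continuous outcomes with a smooth density bounded below. As a consequence, we obtain minimax rate optimal tests of the g-null hypothesis and the Verma constraint, for mean responses to static regimes. The smoothness requirement is sharp. With one dose and an $s$-Hölder regression in $p$ variables, proportional size is attainable if $s>p/2$, and otherwise the largest attainable trial has size $n^{2s/p+o(1)}$.

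## 1 Introduction

We study when an observational study with continuous, time-varying treatments can stand in for an experiment. The target is the dose response curve $\theta_0(d_{1:T})=E\{Y^{(d_{1:T})}\}$. The ideal experiment would draw a dose sequence at random for each subject and record the outcome. Every question about $\theta_0$ would then be a question about an ordinary regression.

Consider the Job Corps application of Singh, Xu and Gretton (2021), where the doses are class hours in two consecutive years. An analyst may want an estimate of the curve, a confidence band, a test that the first year is irrelevant, or the best schedule. Participants chose their own hours, and the first year changed the circumstances in which they chose the second. This feedback rules out regression adjustment, and the rule by which they chose is unknown.

Singh, Xu and Gretton handle the feedback with a sequential kernel embedding, which needs no model of the treatment mechanism. They prove a uniform rate that is at best $n^{-1/4}$. They leave open faster rates, inference for continuous doses, and the gains available when a dose has no effect. We ask a question that lies behind all three: in their model, can the observed data be transformed into the data of the experiment?

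Two natural attempts fail. Rejection sampling needs the propensity score, which the model does not restrict. Simulating $m$ subjects from a fitted curve $\hat\theta$ is accurate only when $m\|\hat\theta-\theta_0\|_2^2$ is small, which forces $m$ to be far below $n$. Nevertheless the answer is yes. Our contribution has three parts.

First, we introduce a randomized sequential kernel estimator whose entire sampling distribution is known (Theorem 4.1). In total variation, it is close to $\theta_0$ plus homoscedastic Gaussian white noise. The propensity score and the error distributions disappear from its law. The result covers Robins' g-formula and Pearl's mediation formula.

Second, under Sobolev smoothness and lower bounds on densities, we turn this output into $cn$ subjects of a randomized trial (Theorem 5.1). Any procedure designed for the trial can be run on them and keeps its guarantee in probability. We use the reduction to find the minimax separation rate for testing that some or all doses have no effect on the mean (Corollary 5.2).

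Third, we show that the kernel assumption marks a real boundary (Theorem 5.2). In Hölder classes with one dose, the attainable trial size falls polynomially below $n$ as soon as the smoothness is less than half the dimension. We find the exact exponent.

## 2 Related work

Robins (1986) introduced the g-formula and the g-null hypothesis. Robins and Wasserman (1997) showed that parametric g-computation can falsely reject that hypothesis, and studied the null of no direct effect, now also called the Verma constraint. Westling (2022) and Doss et al. (2024) test for no effect of one continuous dose using estimated propensity scores. Hernán and Robins (2016) advocate emulating a target trial as a principle of study design. We give that phrase the meaning of Le Cam's comparison of experiments.

For one continuous dose, Kennedy et al. (2017) and Bonvini and Kennedy (2022) obtain oracle rates under conditions on the propensity score. Mou et al. (2023) and Kim and Wang (2026) obtain optimal rates with kernel ridge regression and no propensity model. These results concern one period and particular losses. We treat several periods and all bounded losses at once. The closest work in purpose is Thams et al. (2023), who test hypotheses such as Verma constraints by resampling toward an interventional law. Their method needs weights that are known or accurately estimated, and with estimated weights it keeps a vanishing fraction of the sample.

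Regression is asymptotically equivalent to white noise in many settings (Brown and Low, 1996; Grama and Nussbaum, 1998; Reiß, 2008). Those theorems preserve constants, and they take the design law and the noise family as known. We give up a constant factor. In exchange we allow an unknown rough design, unknown noise, and confounding with feedback.

We borrow several tools. The backward regressions follow Bang and Robins (2005), and the multiscale pilot follows Nemirovski (1985). Moment matching multipliers come from the wild bootstrap (Mammen, 1993). Lou, Bresler and Pananjady (2024) build reductions between models by approximating signed kernels, an idea that also underlies our Lemma B.1. Our impossibility proof combines the confounded priors of Robins et al. (2009) with the moment matching of Lepski, Nemirovski and Spokoiny (1999). The testing calculations after the reduction are standard (Ingster and Suslina, 2003).

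## 3 RKHS assumptions

All variables take values in Polish spaces. All kernels are measurable and bounded by one, and each reproducing kernel Hilbert space (RKHS) $\mathcal H$ is separable, with feature map $\phi$. For a separable Hilbert space $\mathcal L$, we regard $\mathcal H\otimes\mathcal L$ as a space of $\mathcal L$-valued functions.

Given regressors $W_1,\dots,W_N$ and responses $y_i\in\mathcal L$, kernel ridge regression with penalty $\mu$ is
$$
S_\mu y=\sum_{i=1}^N\ell_{i,\mu}\otimes y_i,\qquad \{\ell_{i,\mu}(w)\}_{i=1}^N=(K_{WW}+N\mu I)^{-1}K_{Ww},
$$
where $K_{WW}$ and $K_{Ww}$ are the kernel matrix and kernel vector. For a function $f$, we write $S_\mu f$ for the fit to the responses $f(W_i)$.

We measure the size of an RKHS by an exponent $\alpha\in(0,1]$ in the interpolation inequality
$$
\|f\|_{\mathbb L^\infty(P)}\le R\,\|f\|_{\mathbb L^2(P)}^{1-\alpha}\,\|f\|_{\mathcal H}^{\alpha}\qquad(f\in\mathcal H).\tag{1}
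$$
Every bounded kernel satisfies (1) with $\alpha=1$.

Our main example is the product of univariate Matérn kernels on a unit cube. Its RKHS $\mathbb H^s$ is the tensor product of the Sobolev spaces $H^s[0,1]$, where $s>1/2$. If $P$ dominates a positive multiple of Lebesgue measure, then (1) holds for every $\alpha\in(1/(2s),1)$, whatever the dimension.

For a bounded positive operator $\Gamma$, let $\mathcal N(f,\Gamma)$ be the law of the Gaussian process $v\mapsto\langle Z,v\rangle$ with mean $\langle f,v\rangle$ and covariance $\langle v,\Gamma v'\rangle$, recorded on a countable basis. Bounded operators act by $\langle AZ,v\rangle=\langle Z,A^*v\rangle$. Thus $\mathcal N(\theta_0,I/m)$ is the white noise model with sample size $m$.

**Definition 3.1 (Emulation).** A sample of size $n$ from $P$ *emulates* a law $Q_P$ with error $\Delta$ if some randomized function of the sample has law within total variation distance $\Delta$ of $Q_P$, for every $P$ in the model. The function may depend on the kernels and the constants that define the model, but not on $P$.

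## 4 Emulating white noise

### 4.1 Robins' g-formula and Pearl's mediation formula

We observe $n$ independent copies of states $H_{1:T}$, doses $D_{1:T}$, and an outcome with $|Y|\le1$. Put $W_t=(H_t,D_t)$, and let $W_0$ be constant. The analyst chooses a product probability measure $\nu=\nu_1\otimes\cdots\otimes\nu_T$, which is the design of the trial.

Let $\mathcal L_t=\mathbb L^2(\nu_{t+1}\otimes\cdots\otimes\nu_T)$ be the space of functions of future doses, so $\mathcal L_T=\mathbb R$ and $\mathcal L_0=\mathbb L^2(\nu)$. Let $\mathcal H_t$ be an RKHS for $W_t$, with $\mathcal H_0=\mathbb R$, and put $\mathcal F_t=\mathcal H_t\otimes\mathcal L_t$. For $f\in\mathcal F_{t+1}$, leaving the dose argument free gives an element $f(H_{t+1},\cdot)$ of $\mathcal L_t$. Define
$$
\gamma_0(W_T)=E(Y\mid W_T),\qquad (E_tf)(W_t)=E\{f(H_{t+1},\cdot)\mid W_t\},\qquad \theta_0=E_0E_1\cdots E_{T-1}\gamma_0 .
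$$

With covariates $X_t$ and $H_t=(X_{1:t},D_{1:t-1})$, this is Robins' g-formula,
$$
\theta_0(d_{1:T})=\int\gamma_0(d_{1:T},x_{1:T})\prod_{t=1}^T dP(x_t\mid d_{1:t-1},x_{1:t-1}).
$$
With $T=2$, $H_1=X$, $H_2=(X,M)$ and $D_1=D_2=D$, it is Pearl's mediation formula. Each has its causal meaning under the usual identifying assumptions. Our results concern the formulas themselves.

Fix constants $\epsilon\in(0,1]$, $R\ge1$ and $\alpha\in(0,1]$.

**Assumption 4.1 (Uniform positivity).** $P(D_t\in\cdot\mid H_t)\ge\epsilon\,\nu_t$ almost surely, for each $t$.

**Assumption 4.2 (Correct specification).** $\|\gamma_0\|_{\mathcal H_T}\le R$, and each $E_t$ is a linear operator from $\mathcal F_{t+1}$ to $\mathcal F_t$ with norm at most $R$.

**Assumption 4.3 (Interpolation).** Each $\mathcal H_t$ satisfies (1) under the law of $W_t$.

Assumption 4.1 strengthens the qualitative positivity used by Singh, Xu and Gretton. We do not assume that the propensity score is continuous, and we need no smoothness beyond membership in the RKHS.

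**Definition 4.1 (Sobolev model).** Consider the g-formula with doses in $[0,1]$, covariates in unit cubes, uniform $\nu$, and $s>1/2$. The Sobolev model consists of the laws that satisfy Assumption 4.1 and the following conditions.

1. The law of each $W_t$ dominates $\epsilon$ times Lebesgue measure.
2. $\|\gamma_0\|_{\mathbb H^s}\le R$.
3. Each operator $g\mapsto E\{g(X_{t+1})\mid W_t=\cdot\}$ maps $\mathbb H^s$ to $\mathbb H^s$ with norm at most $R$.

**Proposition 4.1 (Sufficient conditions).**

1. Consider the mediation formula, or the g-formula with $T=2$, with product kernels. Suppose that $\gamma_0$ lies in the product RKHS and that the conditional expectation operator of the mediator, or of $X_2$, is bounded between the corresponding RKHSs. Then Assumption 4.2 holds for a suitable product kernel on $W_1$. In particular, it follows from the Hilbert–Schmidt conditions of Singh, Xu and Gretton.
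2. The Sobolev model satisfies Assumptions 4.1–4.3 at every horizon, with $\mathcal H_t=\mathbb H^s$, any $\alpha\in(1/(2s),1)$, and a larger $R$. Moreover $\|\theta_0\|_{\mathbb H^s}$ is bounded over the model.

See Appendix A for the proof.

### 4.2 Sequential kernel emulation

Split the sample into folds $I_t^a,I_t^b,I_t^c$ for $t=0,\dots,T$, each of size $N=\lfloor n/(3T+3)\rfloor$. Regressions on these folds use $W_t$ as the regressor. For a large constant $C_0$, put
$$
\rho=\frac{C_0\log n}{N},\qquad \mu_0=\rho^{1/(1+\alpha)},\qquad\lambda=\mu_0^2,\qquad\tau_\mu^2=\rho\mu^{-\alpha},\qquad\kappa=\frac{1-\alpha}{1+\alpha}.
$$
Let $\mathcal M$ consist of $\lambda$ and the numbers $2^{-k}\mu_0>\lambda$ with $k\ge0$.

We also need random multipliers. Let $\varphi$ be the standard normal density. The multipliers have density $\varphi(z)\{1+\psi(z)/\sigma\}$, where $(\psi,\sigma)$ is chosen as follows.

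- If $\alpha<1$, put $J=\lceil4/\kappa\rceil$. Take a bounded $\psi$ such that $\int z^j\{\psi(z)-z\}\varphi(z)\,dz=0$ for $0\le j<J$, and set $\sigma=\max(1,2\|\psi\|_\infty)$. A polynomial of degree less than $J$ times the indicator of $[-1,1]$ will do, since its coefficients solve a nonsingular Gram system.
- If $\alpha=1$, set $\sigma^2=c_0n/m$ for a small constant $c_0$, and let $\psi(z)$ be $z$ clipped to $[-\sigma/2,\sigma/2]$.

**Algorithm 4.1 (Emulation of white noise with sample size $m$).**

1. *Pilots.* For $t=T,\dots,0$, define responses $y_{Ti}=Y_i$ and $y_{ti}=\hat V_{t+1}(H_{t+1,i},\cdot)$ for $t<T$. On fold $I_t^a$, let $\hat V_t$ be the element $f\in\mathcal F_t$ of least norm such that
$$
\|\{S_\mu(y_t-f)\}(W_{ti})\|_{\mathcal L_t}\le\tau_\mu\qquad(i\in I_t^a,\ \mu\in\mathcal M).
$$
If no such $f$ has norm at most $R^{T-t+1}$, set $\hat V_t=0$.

2. *Sequential embedding.* On fold $I_t^b$, for $t<T$, define $\hat E_tf=\sum_i\ell_{i,\lambda}\otimes f(H_{t+1,i},\cdot)$. Put $B_0=I$ and $B_t=\hat E_0\cdots\hat E_{t-1}$.

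3. *Residual curves.* On fold $I_t^c$, compute
$$
b_{ti}=B_t\big[\ell_{i,\lambda}\otimes\{y_{ti}-\hat V_t(W_{ti})\}\big]\in\mathbb L^2(\nu).
$$

4. *Randomization.* Draw independent multipliers $\zeta_{ti}$, and output
$$
Z\sim\mathcal N\Big(\hat V_0+\sigma\sum_{t,i}\zeta_{ti}b_{ti},\ \ \frac1mI-\sigma^2\sum_{t,i}b_{ti}\otimes b_{ti}\Big).
$$
If the covariance is not positive semidefinite, output zero.

**Remark 4.1 (Key innovation).** The sum $\hat V_0+\sum b_{ti}$ is a debiased sequential kernel estimator. Its noise has an unknown law, spread over as many as $n^{1-\kappa}$ effective dimensions. Step 4 removes this law without estimating it. The multipliers make each residual enter the law of the output almost *linearly*. Averaging a linear function of a residual retains its mean and nothing else.

### 4.3 Total variation guarantee with finite sample rates

**Theorem 4.1 (Emulation of white noise).** Suppose Assumptions 4.1–4.3 hold. There are positive constants $C_0,c_0,c,C$, depending only on $(T,\epsilon,R,\alpha)$, such that the output of Algorithm 4.1 satisfies the following.

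1. If $\alpha<1$ and $1\le m\le cn$, then
$$
\mathrm{TV}\{\mathrm{Law}(Z),\,\mathcal N(\theta_0,I/m)\}\le Cn^{-\kappa/2}(\log n)^{3/2}.
$$
2. If $\alpha=1$, so that Assumption 4.3 is automatic, and $1\le m\le cn/\log n$, then
$$
\mathrm{TV}\{\mathrm{Law}(Z),\,\mathcal N(\theta_0,I/m)\}\le C(m\log n/n)^{1/2}.
$$

*Proof sketch.* Positivity makes every $\hat E_t$ bounded in a ridge norm, so the covariance in Step 4 is positive. The multipliers turn the residual curves into Gaussian noise around their means. The estimated operators $\hat E_t$ then act only on pilot errors, and their sampling noise is hidden by the Gaussian noise. Both steps cost the *fourth* power of the pilot error per observation in squared Hellinger distance. The multiscale pilot makes the sum of these costs vanish. See Appendix B for the full proof.

**Remark 4.2 (Counterfactual distributions).** The proof only uses that $\mathcal L_T$ is a separable Hilbert space and that $\|Y\|\le1$. Replacing $Y$ by $\phi(Y)$ gives the same result for embeddings of counterfactual distributions, under Assumption 4.2 for that outcome.

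## 5 Emulating the trial

### 5.1 Synthetic subjects

A *trial of size $m$* consists of $m$ independent pairs $(D^*,Y^*)$ with $D^*\sim\nu$.

**Theorem 5.1 (Emulation of a randomized trial).** Consider the Sobolev model, and fix $\eta>0$. There are constants $c,C,\kappa'>0$ such that the sample emulates each of the following trials of size $\lfloor cn\rfloor$, with error at most $Cn^{-\kappa'}$.

1. The trial in which $Y^*=\theta_0(D^*)+\varepsilon$, with independent standard normal $\varepsilon$.
2. The trial in which $Y^*$ is Bernoulli with mean $\theta_0(D^*)$, provided that $\eta\le\theta_0\le1-\eta$.
3. The trial in which $Y^*$ given $D^*=d$ follows the g-formula distribution of $Y^{(d)}$, provided that $Y\in[0,1]$ has a conditional density $f_0(y\mid w)\ge\eta$ given $W_T=w$, with $\|f_0\|_{\mathbb H^s}\le R$.

Parts 1 and 2 hold more generally under Assumptions 4.1–4.3 with $\alpha<1$, if $\theta_0$ lies in a fixed ball of an RKHS that satisfies (1) under $\nu$.

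For a binary outcome, part 2 is the actual randomized trial. Part 3 is the actual trial for a continuous outcome. The proofs for this section are in Appendix C.

A trial padded with independent uniform covariates is itself an observational study. It belongs to the Sobolev model if $R$ is large enough relative to $\|\theta_0\|_{\mathbb H^s}$. The comparison therefore runs in both directions.

**Corollary 5.1 (Confounding costs a constant factor in sample size).** Let $\Theta$ be any bounded subset of $\mathbb H^s$ whose elements take values in $[\eta,1-\eta]$, and let $R$ be large enough. Consider any decision problem about $\theta_0$ with loss in $[0,1]$. Let $\mathcal R_{\rm obs}(n)$ be the minimax risk over laws in the Sobolev model with a binary outcome and $\theta_0\in\Theta$. Let $\mathcal R_{\rm trial}(m)$ be the minimax risk over $\Theta$ in the binary trial of size $m$. Then
$$
\mathcal R_{\rm trial}(n)\le\mathcal R_{\rm obs}(n)\le\mathcal R_{\rm trial}(\lfloor cn\rfloor)+Cn^{-\kappa'},
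$$
with constants that do not depend on the decision problem.

The loss may indicate that an error exceeds a tolerance, that a band fails to cover, or that a chosen dose sequence is far from optimal. The set $\Theta$ may be much smaller than the class of nuisance functions. For example, it may impose extra smoothness, monotonicity or additivity. One synthetic trial serves all these problems.

### 5.2 Minimax tests of the g-null hypothesis

For a nonempty $A\subseteq\{1,\dots,T\}$, let $\Pi_A$ average a function over the doses in $A$. We test
$$
\mathsf H_A:\ \theta_0=\Pi_A\theta_0 .
$$
When $A$ contains every period, this is the g-null hypothesis for mean responses to static regimes. When $T=2$ and $A=\{1\}$, it is the Verma constraint for means.

**Corollary 5.2 (Minimax separation rate).** Consider the Sobolev model with $R$ large enough. Fix $\beta\ge s$ and a level $a\in(0,1/3)$, and put
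$$
\delta_n=\left\{\frac{(\log n)^{(T-1)/2}}{n}\right\}^{2\beta/(4\beta+1)}.
$$
Let $\mathcal A(\delta)$ be the set of laws in the model with $\|\theta_0\|_{\mathbb H^\beta}\le R$ and $\|\theta_0-\Pi_A\theta_0\|_2\ge\delta$. There are constants $C_1,c_1>0$ such that, for large $n$:

1. A chi-square test applied to $Z$ has rejection probability $a+O(n^{-\kappa'})$ uniformly under $\mathsf H_A$, and power at least $1-a$ throughout $\mathcal A(C_1\delta_n)$.
2. No test of level $a$ has power above $2a$ throughout $\mathcal A(c_1\delta_n)$, even if the doses are known to be randomized.

The rate depends on neither the dimension of the covariates nor the nuisance smoothness $s>1/2$.

### 5.3 The smoothness threshold

An isotropic Sobolev space of order $s$ in $p$ variables is an RKHS exactly when $s>p/2$. We show that emulation has the same threshold.

Take $T=1$, a binary outcome, $X$ uniform on $[0,1]^{p-1}$ with $p\ge2$, and $\nu$ uniform on $[0,1]$. Let the conditional density of $D$ be any measurable function with values in $[1/2,3/2]$. Suppose $1/4\le\gamma_0\le3/4$, and that $\gamma_0-1/2$ has $s$-Hölder norm at most one, where now $s>0$. Let $\Delta(n,m)$ be the infimum of the errors with which the sample emulates the binary trial of size $\lfloor m\rfloor$.

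**Theorem 5.2 (Largest attainable trial).** In this model:

1. If $s>p/2$, then $\Delta(n,cn)\to0$ for some $c>0$.
2. If $s\le p/2$, then $\Delta(n,n^b)\to0$ for $0<b<2s/p$, while $\liminf_n\Delta(n,n^b)\ge1/2$ for $b>2s/p$.

If the propensity score were known, rejection sampling would give proportional size for every $s$. The loss below the threshold is therefore the price of not knowing it.

## 6 Discussion

Under uniform positivity and Sobolev smoothness, the model behind the sequential kernel embedding supports much more than consistent estimation. It makes the observational study as informative about the dose response curve as a randomized trial, up to a constant factor in sample size.

The results have limits. Our constant $c$ decays at least exponentially with the horizon, and we do not claim efficiency in constants. The algorithm uses known bounds $(\epsilon,R,\alpha)$, and we have not evaluated it numerically. The synthetic trial depends on the original data, so the two cannot be pooled as independent samples. Finding the largest attainable fraction $m/n$ is a natural next problem.

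## Appendix A. Verifying the assumptions

*Proof of Proposition 4.1.* In both formulas, the kernel for $W_{t+1}$ is a product of a kernel $k'$ on $W_t$, a kernel on the new variable $X$ (the next covariate or the mediator), and a dose kernel. By hypothesis, $E\{\phi(X)\mid W_t=w\}=Q\phi''(w)$, where $Q$ is bounded and $\phi''$ is the feature map of a kernel $k''$. Contracting the first three tensor factors gives
$$
(E_tf)(w)(d)=\big\langle(I\otimes Q^*\otimes I\otimes I)f,\ \phi'(w)\otimes\phi''(w)\otimes\phi(d)\big\rangle\in\mathcal L_{t+1}.
$$
Now $\phi'\otimes\phi''$ is a feature map for $k'k''$, and the inclusion of the dose RKHS in $\mathbb L^2(\nu_{t+1})$ is a contraction. Thus $\|E_t\|\le\|Q\|$ when $\mathcal H_t$ has kernel $k'k''$. Also $\|E_0\|\le1$. This proves part 1.

The univariate Matérn kernel $k$ has spectral density $\hat k(\omega)\propto(1+\omega^2)^{-s}$. This density is integrable, and one of $|\omega'|$ and $|\omega-\omega'|$ is at least $|\omega|/2$. Hence $\hat k*\hat k\le C\hat k$, so $Ck-k^2$ is positive semidefinite. The same follows for product kernels. The RKHS of the squared kernel therefore embeds in $\mathbb H^s$, and $\mathbb H^s$ is a Banach algebra. This gives Assumption 4.2 at every stage. Omitting the inclusions into $\mathbb L^2(\nu_{t+1})$ gives the bound on $\|\theta_0\|_{\mathbb H^s}$.

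Finally, extend $f$ to the whole space, one coordinate at a time, by an operator bounded on both $\mathbb L^2$ and $H^s$. For $\alpha s>1/2$, the Cauchy–Schwarz and Hölder inequalities in the Fourier domain give
$$
\|f\|_\infty\le C\|f\|_{\mathbb H^{\alpha s}}\le C\|f\|_2^{1-\alpha}\|f\|_{\mathbb H^s}^\alpha .
$$
The lower bound on the law of $W_t$ yields (1). ∎

## Appendix B. White noise proofs

Constants $C$ may change from line to line. We may assume that $n$ is large, so that $\rho\le1$. We use three standard facts. Total variation is at most the Hellinger distance $\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$. The square of that distance is subadditive over products and is at most the $\chi^2$ divergence. Finally, $\mathrm{TV}\{\mathcal N(f,I),\mathcal N(g,I)\}\le\|f-g\|$.

### B.1 Lemmas

**Randomization.** For $x\in[0,1]$, let $\mathsf P_x$ be the Mehler operator on $\mathbb L^2(\varphi)$. It is a self-adjoint Markov operator that multiplies the $k$th Hermite polynomial by $x^k$. Put
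$$
\chi(x)=\|\mathsf P_x(\psi-\mathrm{id})\|_{\mathbb L^2(\varphi)},
$$
which is nondecreasing in $x$. If $\alpha<1$, then $\chi(x)\le Cx^J$. If $\alpha=1$, then $\chi(x)\le\|\psi-\mathrm{id}\|_{\mathbb L^2(\varphi)}\le e^{-\sigma^2/16}$.

**Lemma B.1 (Removing an unknown noise law).** Let $\sigma\ge1$. Let $\xi_1,\dots,\xi_N$ be independent elements of the unit ball of a separable Hilbert space, with means $\bar\xi_i$. Let $A_i$ be fixed operators into another such space, with $\sum_iA_iA_i^*\preceq I/2$. Put $a_i=A_i\xi_i$ and $x=\sqrt2\max_i\|A_i\|$. Given the $\xi_i$ and independent multipliers $\zeta_i$, draw
$$
Z\sim\mathcal N\Big(\sum_i\zeta_ia_i,\ I-\sum_ia_i\otimes a_i\Big).
$$
Then
$$
\mathrm{TV}\Big\{\mathrm{Law}(Z),\ \mathcal N\Big(\sigma^{-1}\sum_iA_i\bar\xi_i,\,I\Big)\Big\}\le N\chi(x)+2\Big[\sum_i\big\{\chi(\|\bar\xi_i\|)^2+\sigma^{-4}\|\bar\xi_i\|^4\big\}\Big]^{1/2}.
$$

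*Proof.* For $\|a\|\le1$, let $\Lambda(a)$ be the law of $\zeta a$ plus independent $\mathcal N(0,I-a\otimes a)$ noise. It differs from $\mathcal N(0,I)$ only in the coordinate along $a$, whose density relative to $\varphi$ is $\mathsf P_{\|a\|}(1+\psi/\sigma)$. Hence its density relative to $\mathcal N(0,I)$ is at least $1/2$ and has the form
$$
1+\sigma^{-1}\langle a,z\rangle+\sigma^{-1}\mathsf r_a(z),\qquad\|\mathsf r_a\|_{\mathbb L^2}=\chi(\|a\|).\tag{2}
$$

Given $\xi_i$, draw $\Xi_i\sim\Lambda(\xi_i)$, independently over $i$. Comparing conditional means and covariances shows that $Z$ has the law of
$$
\sum_iA_i\Xi_i+\mathcal N\Big(0,\ I-\sum_iA_iA_i^*\Big),\tag{3}
$$
where all summands are independent.

We replace the $\Xi_i$ one at a time by independent $\Xi_i'\sim\Lambda(\bar\xi_i)$. For the $i$th replacement, split off from the Gaussian term in (3) an independent part $G_i$ with covariance $I/2-A_iA_i^*$. Given $\xi_i$, the law of $\sqrt2(A_i\Xi_i+G_i)$ is $\Lambda(\sqrt2A_i\xi_i)$. After the replacement it is $\Lambda(\sqrt2A_i\bar\xi_i)$. Averaging (2) over $\xi_i$, the linear terms of these two laws agree. The remainders contribute at most $\chi(x)$ to total variation. All the replacements together cost at most $N\chi(x)$.

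Next put $u=\bar\xi_i/\sigma$. The density of $\mathcal N(u,I)$ differs from $1+\langle u,z\rangle$ by a function with squared $\mathbb L^2$ norm $e^{\|u\|^2}-1-\|u\|^2\le\|u\|^4$. Since the density (2) is at least $1/2$, the squared Hellinger distance between $\Lambda(\bar\xi_i)$ and $\mathcal N(u,I)$ is at most $4\chi(\|\bar\xi_i\|)^2+4\|u\|^4$. Replacing all the $\Xi_i'$ by these Gaussians at once gives the second term of the bound, and turns (3) into the target law. ∎

**Lemma B.2 (Hiding small centered noise).** Let $u_i$ be independent and centered, with $\|u_i\|\le1$. Let $\sum_iA_iA_i^*\preceq I$, and let $G\sim\mathcal N(0,I)$ be independent of the $u_i$. Then
$$
\mathrm{TV}\Big\{\mathrm{Law}\Big(G+\sum_iA_iu_i\Big),\ \mathcal N(0,I)\Big\}\le\Big\{\sum_i(E\|u_i\|^2)^2\Big\}^{1/2}.
$$

*Proof.* Write $G$ as $\sum_iA_iG_i$ plus an independent Gaussian, where the $G_i$ are independent with law $\mathcal N(0,I)$. Let $u_i'$ be an independent copy of $u_i$. The $\chi^2$ divergence of $G_i+u_i$ from $G_i$ is
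$$
Ee^{\langle u_i,u_i'\rangle}-1\le E\langle u_i,u_i'\rangle^2\le(E\|u_i\|^2)^2 .
$$
Sum the squared Hellinger distances. ∎

**Concentration.** We use two published inequalities.

The first follows from the operator Bernstein inequality with intrinsic dimension (Minsker, 2017). Suppose $Q_1,\dots,Q_N$ are independent, identically distributed positive operators with $\operatorname{tr}Q_i\le L$, $L\ge1$, and $EQ_i\preceq I$. Then, for a universal $C$,
$$
P\Big(\Big\|N^{-1}\sum_iQ_i-EQ_1\Big\|>\tfrac12\Big)\le CLe^{-N/(CL)}.\tag{4}
$$

The second is due to Pinelis (1994). Independent centered elements of a Hilbert space with $\|\varepsilon_i\|\le v_i$ satisfy
$$
P\Big(\Big\|\sum_i\varepsilon_i\Big\|>x\Big)\le2\exp\Big\{-x^2\Big/\Big(2\sum_iv_i^2\Big)\Big\}.\tag{5}
$$

**Regression.** At stage $t$, let $\Sigma=E\{\phi(W_t)\otimes\phi(W_t)\}$, and let $\hat\Sigma$ be its empirical version on a fold. Put $\Sigma_\mu=\Sigma+\mu I$ and $\hat\Sigma_\mu=\hat\Sigma+\mu I$. These operators act on the first factor of $\mathcal F_t$. Write $\|f\|_q^q=E\|f(W_t)\|^q$ for $q=2,4$, and define the ridge norm by
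$$
\|f\|_{(\mu)}^2=\|f\|_2^2+\mu\|f\|_{\mathcal F_t}^2 .
$$

By (1) and separability, almost surely $|f(W_t)|^2\le R^2\mu^{-\alpha}\|f\|_{(\mu)}^2$ for all $f\in\mathcal H_t$. Equivalently,
$$
\|\Sigma_\mu^{-1/2}\phi(W_t)\|^2\le R^2\mu^{-\alpha}.\tag{6}
$$

Call a fold *regular* if $\Sigma_\lambda\preceq2\hat\Sigma_\lambda$. The same inequality then holds for all $\mu\ge\lambda$. Regularity depends only on the regressors in the fold. Since $\lambda^{-\alpha}\le1/\rho$, (4) and (6) show that each fold is regular with probability at least $1-C/n$ when $C_0$ is large.

**Lemma B.3 (Ridge bounds).** On a regular fold, for $\mu\ge\lambda$:

1. $\|S_\mu y\|_{(\mu)}^2\le2N^{-1}\sum_i\|y_i\|^2$.
2. $\|\ell_{i,\mu}\|_{(\mu)}^2\le4R^2\mu^{-\alpha}/N^2$ and $\sum_j\ell_{j,\mu}(W_{ti})^2\le2R^2\mu^{-\alpha}/N$.
3. $\|f-S_\mu f\|_{(\mu)}^2\le2\mu\|f\|_{\mathcal F_t}^2$ and $N^{-1}\sum_i\|(f-S_\mu f)(W_{ti})\|^2\le\mu\|f\|_{\mathcal F_t}^2$.

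*Proof.* Write $\hat\Sigma=\Phi^*\Phi$, where $\Phi$ samples a function at the regressors and its range has the empirical norm. Then
$$
S_\mu=\hat\Sigma_\mu^{-1}\Phi^*,\qquad\ell_{i,\mu}=N^{-1}\hat\Sigma_\mu^{-1}\phi(W_{ti}),\qquad f-S_\mu f=\mu\hat\Sigma_\mu^{-1}f .
$$
Use $\|\hat\Sigma_\mu^{-1/2}\Phi^*\|\le1$, the inequalities $\hat\Sigma\preceq\hat\Sigma_\mu$ and $\mu I\preceq\hat\Sigma_\mu$, regularity, and (6). ∎

**Lemma B.4 (Stability of the sequential embedding).** On an event of probability at least $1-C/n$, determined by the folds $I_u^b$ with $u<t$,
$$
\|B_tf\|_{\mathbb L^2(\nu)}^2\le(3/\epsilon)^t\|f\|_{(\lambda)}^2\qquad(f\in\mathcal F_t).
$$

*Proof.* On $\mathcal H_{u+1}$, define $\Omega(h)=\int\phi(h,d)\otimes\phi(h,d)\,d\nu_{u+1}(d)$. Let $\Sigma$ refer to stage $u+1$. Positivity gives $\epsilon E\,\Omega(H_{u+1})\preceq\Sigma$. It also shows that (6) holds almost surely at $(H_{u+1},d)$ for $\nu_{u+1}$-almost every $d$.

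Apply (4) to $\epsilon\Sigma_\lambda^{-1/2}\Omega(H_{u+1,i})\Sigma_\lambda^{-1/2}$. With probability at least $1-C/n$, for all $f\in\mathcal F_{u+1}$,
$$
N^{-1}\sum_{i\in I_u^b}\|f(H_{u+1,i},\cdot)\|^2\le\frac{3}{2\epsilon}\|f\|_{(\lambda)}^2 .
$$
On a regular fold, Lemma B.3(1) then gives $\|\hat E_uf\|_{(\lambda)}^2\le(3/\epsilon)\|f\|_{(\lambda)}^2$. Compose these bounds. ∎

**Pilots.** Put $\bar R=R^{T+1}$, $V_T=\gamma_0$ and $V_t=E_tV_{t+1}$, so that $V_0=\theta_0$. Define
$$
r_T=\gamma_0-\hat V_T,\qquad r_t=E_t\hat V_{t+1}-\hat V_t\quad(t<T),\qquad e_t=V_t-\hat V_t .
$$
Then $e_T=r_T$ and $e_t=r_t+E_te_{t+1}$. By construction, $r_t$, $e_t$ and $E_te_{t+1}$ have $\mathcal F_t$ norm at most $2\bar R$, and $\|y_{ti}\|\le\bar R$.

**Lemma B.5 (Fourth moment of the pilot error).** On an event of probability at least $1-C/n$, determined by the pilot folds,
$$
\|r_t\|_4^4+\|e_t\|_4^4\le C\lambda\log n\qquad(0\le t\le T).
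$$

*Proof.* Fix $t$, and condition on the later pilots and on the regressors of $I_t^a$, which we take to be regular. By (5), Lemma B.3(2) and a union bound, the true regression of $y_t$ on $W_t$ satisfies all constraints of Step 1 with probability at least $1-C/n$, if $C_0$ is large. Its norm is at most $R^{T-t+1}$. Then $\hat V_t$ satisfies the constraints too, so $r=r_t$ obeys $\|(S_\mu r)(W_{ti})\|\le2\tau_\mu$.

*Empirical moments.* Put $x_i=\|r(W_{ti})\|$. If $x_i>4\tau_\mu$, then $x_i\le2\|(r-S_\mu r)(W_{ti})\|$. Lemma B.3(3) gives
$$
N^{-1}\sum_ix_i^2\,1(x_i>4\tau_\mu)\le C\mu\qquad(\mu\in\mathcal M).\tag{7}
$$
We have $\tau_{\mu_0}^2=\mu_0$ and $\mu\tau_\mu^2\le\rho\mu_0^{1-\alpha}=\lambda$. Consecutive values of $\tau_\mu^2$ differ by a factor of at most two. Group the $x_i$ by the thresholds $4\tau_\mu$, and use $x_i\le2\bar R$ in the top group. By (7),
$$
N^{-1}\sum_ix_i^4\le C\mu_0^2+C\sum_{\mu\in\mathcal M}\mu\tau_\mu^2+C\lambda\le C\lambda\log n .
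$$
Taking $\mu=\mu_0$ in (7) also gives $N^{-1}\sum_ix_i^2\le C\mu_0$. By regularity, $\|r\|_{(\mu_0)}^2\le C\mu_0$.

*Population moments.* Put $v(w)=R^{-1}\mu_0^{\alpha/2}\Sigma_{\mu_0}^{-1/2}\phi(w)$, which has norm at most one almost surely. Then $r(w)=\tilde r\,v(w)$ for an operator $\tilde r$ with
$$
\|\tilde r\|_{\rm HS}^2=R^2\mu_0^{-\alpha}\|r\|_{(\mu_0)}^2\le C\mu_0^{1-\alpha}.
$$
Thus $\|r(w)\|^2=\langle\tilde r^*\tilde r,\,v(w)\otimes v(w)\rangle_{\rm HS}$ is linear in a fixed feature of norm at most one. By (4) with $L=1/\rho$, the fold is regular for this feature at penalty $\rho$, with probability at least $1-C/n$. On that event,
$$
\|r\|_4^4\le2N^{-1}\sum_ix_i^4+\rho\|\tilde r\|_{\rm HS}^4\le C\lambda\log n .
$$

Finally, Jensen's inequality and positivity give
$$
\|E_tf\|_4^4\le E\|f(H_{t+1},\cdot)\|^4\le\epsilon^{-1}\|f\|_4^4.\tag{8}
$$
The bound for $e_t$ follows by backward induction. ∎

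### B.2 Main result

*Proof of Theorem 4.1.* In both cases we choose $c$ so that $\sigma\ge1$ and $\sigma^2m\le c_0n$. Each step below bounds a conditional total variation distance on an event determined by the conditioning variables, and then takes expectations. The excluded events have total probability at most $C/n$.

*Step 1: the residual curves.* Condition on all folds $I^a_t$ and $I^b_t$, and on the regressors of the folds $I_t^c$. Suppose these last folds are regular, and that Lemmas B.4 and B.5 apply. Put $m'=(T+1)m$. For $i\in I_t^c$, define
$$
\xi_i=\frac{y_{ti}-\hat V_t(W_{ti})}{2\bar R},\qquad A_i\xi=2\bar R\sigma\sqrt{m'}\,B_t(\ell_{i,\lambda}\otimes\xi).
$$
The $\xi_i$ are conditionally independent and lie in the unit ball. Their means are $\bar\xi_i=r_t(W_{ti})/(2\bar R)$, and $A_i\xi_i=\sigma\sqrt{m'}\,b_{ti}$. If $c_0$ is small, Lemmas B.3 and B.4 give
$$
\Big\|\sum_{i\in I_t^c}A_iA_i^*\Big\|\le\frac{C\sigma^2m}{n}\le\frac12,\qquad\max_i\|A_i\|^2\le\frac{C\lambda^{-\alpha}}{N}\le Cn^{-\kappa}.
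$$

So the covariance in Step 4 of the algorithm is positive. Moreover, $Z$ has the law of $\hat V_0+\sum_tZ_t/\sqrt{m'}$, where the $Z_t$ are conditionally independent and of the form in Lemma B.1. That lemma replaces $Z_t$ by $\mathcal N(\sqrt{m'}B_tS_\lambda r_t,I)$.

We bound the cost of this replacement. If $\alpha<1$, then $N\chi(x)\le Cn^{1-\kappa J/2}\le C/n$. Also $\chi(\|\bar\xi_i\|)^2\le C\|\bar\xi_i\|^4$, and $\sigma$ is a constant. If $\alpha=1$, then $\chi\le n^{-2}$ for small $c$. In both cases, Lemma B.5 bounds the expected cost by
$$
C/n+C\sigma^{-2}(n\lambda\log n)^{1/2}.
$$
By Lemmas B.3(3) and B.4, replacing $S_\lambda r_t$ by $r_t$ costs a further $C(m\lambda)^{1/2}$.

Let $G\sim\mathcal N(0,I)$ be independent of the data, and define
$$
Z^{(t)}=\hat V_0+\sum_{u<t}B_ur_u+B_te_t+m^{-1/2}G .
$$
Since $e_T=r_T$, we have compared $Z$ with $Z^{(T)}$. At the other end, $Z^{(0)}=\theta_0+m^{-1/2}G$ has exactly the target law.

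*Step 2: the feedback, one period at a time.* We have
$$
Z^{(t+1)}-Z^{(t)}=B_t(\hat E_t-E_t)e_{t+1}=\sum_{i\in I_t^b}B_t(\ell_{i,\lambda}\otimes\varepsilon_i)+B_t(S_\lambda-I)E_te_{t+1},
$$
where $\varepsilon_i=e_{t+1}(H_{t+1,i},\cdot)-(E_te_{t+1})(W_{ti})$.

Now condition only on the pilot folds, the folds $I_u^b$ with $u<t$, and the regressors $W_{ti}$ of $I_t^b$. Suppose that $I_t^b$ is regular, that Lemma B.5 applies, and that Lemma B.4 applies to $B_t$. Then $Z^{(t)}-m^{-1/2}G$ is fixed. The $\varepsilon_i$ are independent and centered, with norm at most $4\bar R$.

The last term in the display is fixed and has norm at most $C\lambda^{1/2}$, so removing it costs $C(m\lambda)^{1/2}$. To remove the sum, apply Lemma B.2 with
$$
u_i=\frac{\varepsilon_i}{4\bar R\sigma},\qquad A_iu=4\bar R\sigma\sqrt m\,B_t(\ell_{i,\lambda}\otimes u).
$$
The operator condition holds as in Step 1. By Jensen's inequality, (8) and Lemma B.5, the expected cost is at most $C\sigma^{-2}(n\lambda\log n)^{1/2}$.

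*Step 3: collecting terms.* Summing over $t$,
$$
\mathrm{TV}\{\mathrm{Law}(Z),\mathcal N(\theta_0,I/m)\}\le C\big\{n^{-1}+(m\lambda)^{1/2}+\sigma^{-2}(n\lambda\log n)^{1/2}\big\}.
$$
If $\alpha<1$, then $n\lambda\le Cn^{-\kappa}(\log n)^2$, which gives part 1. If $\alpha=1$, then $\lambda=\rho$ and $\sigma^{-2}=m/(c_0n)$. The last term is then at most $Cm\log n/n$, which gives part 2. ∎

## Appendix C. Trial proofs

### C.1 Synthetic subjects

*Proof of Theorem 5.1.* By Proposition 4.1, it suffices to prove parts 1 and 2 in their general form. By Theorem 4.1, we may start from $Z\sim\mathcal N(\theta_0,I/m_0)$, with $m_0$ proportional to $n$. Adding and subtracting independent $\mathcal N(0,I/m_0)$ noise gives two independent observations $Z^+,Z^-\sim\mathcal N(\theta_0,2I/m_0)$.

Let $\phi$ and $\Sigma$ now refer to the RKHS that contains $\theta_0$, under $\nu$. Regard $q_d=\Sigma_\lambda^{-1}\phi(d)$ as an element of $\mathbb L^2(\nu)$. The map sending $f$ to the function $d\mapsto\langle f,q_d\rangle$ is population ridge regression, which is a contraction of $\mathbb L^2(\nu)$. Therefore $\int q_d\otimes q_d\,d\nu\preceq I$.

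Put $\theta_\lambda(d)=\langle\theta_0,q_d\rangle$, so that $\theta_0-\theta_\lambda=\lambda\Sigma_\lambda^{-1}\theta_0$. By (6), for almost every $d$,
$$
\|q_d\|^2\le Cn^{1-\kappa},\qquad\|\theta_\lambda-\theta_0\|_2^2\le C\lambda,\qquad|\theta_\lambda(d)-\theta_0(d)|^2\le C\lambda^{1-\alpha}\le Cn^{-\kappa}.\tag{9}
$$

*Part 1.* Fix a constant $v>0$, put $m=\lfloor vm_0/3\rfloor$, and draw $D_1^*,\dots,D_m^*$ independently from $\nu$. By (4), the Gram matrix of the $q_{D_j^*}$ has norm at most $3m/2$, with probability at least $1-C/n$. Then the Gaussian vector $(\langle Z^+,q_{D_j^*}\rangle)_j$ has a known covariance bounded by $vI$.

Add independent Gaussian noise to raise this covariance to $vI$. The result is $G_j=\theta_\lambda(D_j^*)+\sqrt v\,\varepsilon_j$, with independent standard normal $\varepsilon_j$. By (9), replacing $\theta_\lambda$ by $\theta_0$ costs $C(n\lambda)^{1/2}$. Taking $v=1$ proves part 1.

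*Part 2.* Take $\sqrt v=\eta/\sigma$, and make the same replacement. Let $\tilde\theta_j$ be $\langle Z^-,q_{D_j^*}\rangle$ clipped to $[\eta,1-\eta]$. By (9),
$$
E|\tilde\theta_j-\theta_0(D_j^*)|^J\le Cn^{-\kappa J/2}\le Cn^{-2}.
$$
Draw $Y_j^*$ as a Bernoulli variable with success probability
$$
\tilde\theta_j+\sqrt v\,\psi\{(G_j-\tilde\theta_j)/\sqrt v\}\in[0,1].
$$
The function $u\mapsto E\psi(u+\varepsilon)-u$ is smooth, and its derivatives of order less than $J$ vanish at zero. Given the doses and $Z^-$, the $Y_j^*$ are therefore independent, with means $\theta_0(D_j^*)+O(|\tilde\theta_j-\theta_0(D_j^*)|^J)$. Summing over $j$ gives an additional error of at most $C/n$.

*Part 3.* We treat the value of the outcome as one more dose, by contrasting it with noise as in density estimation by classification. For each subject, toss a fair coin $U$. Set $D_{T+1}=Y$ if $U=1$, and draw $D_{T+1}$ uniformly otherwise. Put $H_{T+1}=W_T$. The new dose has conditional density at least $1/2$, and
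$$
E(U\mid W_{T+1})=g_0:=f_0/(1+f_0).
$$
The range of $g_0$ lies in a known compact subinterval of $(0,1)$.

Fix $r\in(1/2,s)$. We claim that $\|g_0\|_{\mathbb H^r}$ is bounded over the model. Polynomials are dense in the Banach algebra $\mathbb H^r$, and each coordinate function has spectrum $[0,1]$. So the characters are point evaluations, and $1+f_0$ is invertible. The nonnegative functions in a closed ball of $\mathbb H^s$ form a compact subset of $\mathbb H^r$, and inversion is continuous. This proves the claim.

On half the sample, apply the pilot of Step 1 to the regression of $U$ on $W_{T+1}$, in $\mathbb H^r$. The argument for $r_T$ in Lemma B.5 gives $\|\hat g-g_0\|_4^4\le Cn^{-1-\kappa''}$ for some $\kappa''>0$, with probability at least $1-C/n$. By (1), the error is also uniformly small. Clip $\hat g$ to the known range, and condition on it.

On the other half, put $F(g)=g/(1-g)$ and form the bounded outcome
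$$
\tilde Y=F(\hat g)+F'(\hat g)(U-\hat g).
$$
Its regression on $W_{T+1}$ would be exactly $f_0$ if $U$ had success probability
$$
g^\dagger=g_0+(g_0-\hat g)^2/(1-g_0),
$$
which lies in $(0,1)$ for large $n$. Changing $g_0$ to $g^\dagger$ alters the law of this half sample by at most $C(n\|\hat g-g_0\|_4^4)^{1/2}$ in total variation.

After this change, the data with outcome $\tilde Y/L$, for a large constant $L$, follow a Sobolev model of horizon $T+1$. Its response is $f^*(y\mid d)/L\in[\eta/L,1/2]$, where $f^*$ is the g-formula density of $Y^{(d)}$. Apply part 2, and keep the pairs $(d,y)$ whose Bernoulli outcome equals one. They are independent draws with density $f^*(y\mid d)$. Each pair is kept with probability $1/L$, so at least a constant fraction is kept, except with exponentially small probability. ∎

*Proof of Corollary 5.1.* For the upper bound, run any trial procedure on the output of Theorem 5.1(2). For the lower bound, restrict the model to padded trials, whose covariates carry no information. ∎

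### C.2 Tests

*Proof of Corollary 5.2.* Diagonalize the embedding of the mean zero subspace of $H^\beta[0,1]$ in $\mathbb L^2$. Its singular values are of order $j^{-\beta}$. This gives an orthonormal basis $\varphi_0=1,\varphi_1,\dots$ whose tensor products satisfy
$$
\|f\|_{\mathbb H^\beta}^2\asymp\sum_{j\in\mathbb N_0^T}\prod_{t=1}^T(1+j_t)^{2\beta}\,\langle f,\varphi_j\rangle^2 .
$$
Put $L=\delta_n^{-1/\beta}$. Let $\mathcal J$ contain the indices with $\prod_t(1+j_t)\le L$ and $j_t\ne0$ for some $t\in A$. Its size is $K\asymp L(\log L)^{T-1}$, so $n\delta_n^2\asymp\sqrt K$.

*Upper bound.* Take $m=cn$, and reject when $m\sum_{j\in\mathcal J}\langle Z,\varphi_j\rangle^2$ exceeds the $1-a$ quantile of $\chi_K^2$. In the white noise model, this test has size exactly $a$. On $\mathcal A(C_1\delta_n)$, its noncentrality is at least $m(C_1^2-C)\delta_n^2$, which is an arbitrarily large multiple of $\sqrt K$ for large $C_1$. Chebyshev's inequality gives power at least $1-a/2$. Theorem 4.1 transfers both statements.

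*Lower bound.* Use padded binary trials with
$$
\theta_\omega=\tfrac12+c_1\delta_nK^{-1/2}\sum_{j\in\mathcal J}\omega_j\varphi_j,
$$
where the $\omega_j$ are independent random signs. The perturbation has $\mathbb H^\beta$ norm at most $Cc_1$. For small $c_1$, these laws therefore lie in $\mathcal A(c_1\delta_n)$. The $\chi^2$ divergence of their mixture from the trial with response $1/2$ is
$$
E\{1+4\langle\theta_\omega-\tfrac12,\theta_{\omega'}-\tfrac12\rangle\}^n-1\le\exp(8c_1^4n^2\delta_n^4/K)-1 .
$$
This is at most $a^2$ for small $c_1$. The average power of a level $a$ test is then at most $2a$. ∎

### C.3 The smoothness threshold

*Proof of Theorem 5.2.* For part 1, choose $r\in(p/2,s)$. The regression lies in a fixed ball of the isotropic Sobolev space of order $r$, and $\theta_0$ lies in a fixed ball of $H^r[0,1]$. Both spaces satisfy (1) for $\alpha\in(p/(2r),1)$. Apply the general form of Theorem 5.1(2).

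*Attainability in part 2.* Put $m=\lfloor n^b\rfloor$. Partition $[0,1]^p$ into cubes of side $h$, where $h^{-p}\asymp n^{b'}$ and $bp/(2s)<b'<1$. Then $mh^{2s}\to0$ and $m=o(h^{-p})$.

Divide each cube into a large fixed number of equal subcubes, and take any point $w_i$ from each. By Markov's polynomial inequality, every polynomial of degree at most $\lceil s\rceil$ is bounded on the cube by twice its largest absolute value at the $w_i$. By duality, for each $w$ in the cube there are weights with $\sum_i|c_i|\le2$ that reproduce these polynomials at $w$. Thus $\sum_ic_i\gamma_0(w_i)=\gamma_0(w)+O(h^s)$.

Draw $m$ uniform queries $(X_j^*,D_j^*)$. With probability tending to one, each cube contains at most $\log n$ queries, and each subcube contains at least $(\log n)^4$ observations. For each query, form $\lceil(\log n)^2\rceil$ sums $\sum_ic_iY_i$, never reusing an observation. Average them, clip the average to $[0,1]$, and draw $Y_j^*$ with this success probability.

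By Hoeffding's inequality, clipping changes the mean by less than any negative power of $n$. Given all regressors and queries, the $Y_j^*$ are independent, with means $\gamma_0(X_j^*,D_j^*)+O(h^s)$. Removing the remainder costs $O(mh^{2s})$ in squared Hellinger distance. Discarding the $X_j^*$ gives the trial.

*Impossibility in part 2.* Choose an integer $k$ with $b>(2s/p)(1+2/k)$, and an even integer $1/h$ with $h^{-p}\asymp n^{1+2/k}$. Pair the cubes of side $h$ along the dose direction, to form $K=h^{-p}/2$ blocks.

For each block $l$, independently draw $u_l$ uniformly from $[-1/2,1/2]$, and a sign $z_l$ with $E(z_l\mid u_l)=\pm P_k(2u_l)$. Here $P_k$ is the Legendre polynomial of degree $k$. The two choices of $\pm$ define two priors.

Let the propensity score be $1+u_l$ on the first cube of block $l$, and $1-u_l$ on the second. Let $g_l$ be a rescaled copy of a fixed smooth nonnegative bump, supported inside the first cube, and put
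$$
\gamma_0=\frac12+ch^s\sum_l\frac{z_l}{1+u_l}\,g_l .
$$
For small $c$, these laws belong to the model. Each block has probability $1/K$. Within block $l$, the density of one observation is
$$
\tfrac12(1+\varsigma u_l)+(2y-1)\,ch^sz_l\,g_l(w),
$$
where $\varsigma=1$ on the first cube and $\varsigma=-1$ on the second. This is affine in $(u_l,z_l)$.

If a block holds at most $k$ observations, its likelihood is a polynomial of total degree at most $k$ in $(u_l,z_l)$. Terms even in $z_l$ have the same mean under both priors. Terms odd in $z_l$ have degree less than $k$ in $u_l$, so they have mean zero. The two mixtures therefore agree unless some block holds more than $k$ observations. That event has probability at most $n^{k+1}/K^k=O(1/n)$.

On the other hand, $E\{P_k(2u)/(1+u)\}\ne0$ by Rodrigues' formula, because the $k$th derivative of $1/(1+u)$ has constant sign. Under the two priors,
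$$
\int\theta_0\,d\nu=\tfrac12\pm c'h^s+O_P(h^sK^{-1/2}),\qquad c'\ne0 .
$$
Since $n^{-b/2}=o(h^s)$, the mean outcome of a trial of size $\lfloor n^b\rfloor$ distinguishes the priors with probability tending to one. The two trial mixtures are thus at total variation distance $1-o(1)$. Any randomization of the two observational mixtures leaves them at distance $o(1)$. The triangle inequality gives $2\Delta(n,n^b)\ge1-o(1)$. ∎

## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.

Doss, C. R., Weng, G., Wang, L., Moscovice, I. and Chantarat, T. (2024). A nonparametric doubly robust test for a continuous treatment effect. *Ann. Statist.* 52. arXiv:2202.03369.

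Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.

Hernán, M. A. and Robins, J. M. (2016). Using big data to emulate a target trial when a randomized trial is not available. *Am. J. Epidemiol.* 183.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79.

Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

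Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

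Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Robins, J. M. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *Proc. UAI.* arXiv:1302.1566.

Singh, R., Xu, L. and Gretton, A. (2021). Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950, revised 2025.

Thams, N., Saengkyongam, S., Pfister, N. and Peters, J. (2023). Statistical testing under distributional shifts. *J. R. Stat. Soc. B* 85.

Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. *J. Amer. Statist. Assoc.* 117. arXiv:2001.05344.
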